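# Impossible Prices and the Existence of Risk-Neutral Densities for Basket Option Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that call prices are known at all strikes on finitely many baskets of several assets. We determine when these data come from a joint risk-neutral density, and which prices every such density must omit. Call a set of prices *free* if its indicator can be super-replicated almost everywhere at arbitrarily small cost. On any Borel domain of positive measure, a strictly positive consistent density exists if and only if every free set is null. Super-replication duality then holds for all bounded claims. This fundamental theorem of asset pricing fails for infinitely many baskets, and fails if only exact arbitrages are excluded. Repeated, possibly transfinite, deletion of free sets removes precisely the impossible prices.

For consistent data on the positive orthant, with every asset quoted, one deletion suffices and every calibrated law is a weak limit of consistent densities, in two cases: when the squares of the baskets are linearly independent, and when some consistent density is positive exactly on a bounded open set with finitely many components. On the orthant, the fundamental theorem and the duality extend to finitely many maturities with dynamic trading, provided every asset is quoted at every maturity and the quoted laws have finite means.

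**Keywords** Financial mathematics, risk-neutral probability density, impossible prices, basket options, fundamental theorem of asset pricing, constraint qualification.

**Mathematics Subject Classification** Primary 91G20 Secondary 49N15, 44A12, 28A35

## 1 Introduction

Before a risk-neutral density can be estimated from option prices, one needs to know that there is one, and where it is allowed to be positive. This paper settles these two questions for options on baskets of assets.

By Breeden and Litzenberger ([1], 1978), call prices at all strikes determine the risk-neutral law of their underlying. For finitely many strikes, Buchen and Kelly ([2], 1996) select a density by maximum entropy, and Borwein *et al.* ([3], 2003) justify the method for strictly convex data. Bose and Murray ([4], 2014) analyse data on one asset that are convex but not strictly so. They show that butterfly spreads of price zero mark out *impossible prices*. Once these are deleted, a simple further condition decides whether a density exists, and if so it can be taken positive on the remaining *reduced domain*.

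With several assets the problem persists even when all strikes are quoted. The prices of options on an index and on its constituents, for example, give only finitely many projections of the joint law. Every price curve can be strictly convex while large sets of prices are impossible (Example 2.1). There are infinitely many constraints, so finite-dimensional convexity no longer applies.

Separation arguments such as those of Strassen ([5], 1965) and Acciaio *et al.* ([6], 2016) produce a calibrated measure, which may be singular. Kellerer ([7], 1964) and Gutmann *et al.* ([8], 1991) treat densities subject to a prescribed upper bound, which supplies weak compactness. Berti *et al.* ([9], 2015) give conditions for equivalent or absolutely continuous measures with two given marginals. For martingales with given laws at two dates, the impossible paths are described by Beiglböck *et al.* ([10], 2017) and De March and Touzi ([11], 2019).

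The natural answer would be a fundamental theorem of asset pricing. For finitely many traded assets, Delbaen and Schachermayer ([12], 1994) obtain an equivalent pricing measure from the absence of a free lunch with vanishing risk. For a general infinite family of claims, the theorem of Kreps ([13], 1981) requires a stronger hypothesis involving a weak-star closure. Acciaio *et al.* ([14], 2017) showed that the closedness on which the usual proofs rest can fail once options at all strikes are traded. Nutz *et al.* ([15], 2023) recover closedness for options on individual assets, in two periods or under a product-type reference measure. Their limiting options need not be integrable, however, and so need not have a price. See also the recent note of Rásonyi ([16], 2026) on such markets.

We prove that, for finitely many baskets, absence of a free lunch with vanishing risk does suffice. At a single maturity no regularity of the data or of the domain is needed. As far as we know this is new even for two stocks and their index. It leads to a complete identification of the impossible prices.

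The main tool is a rigidity statement. If the payoffs of a sequence of portfolios converge on a set of positive measure, then the individual option positions converge after piecewise polynomial corrections. For functions of separate coordinates, with constant corrections, this idea goes back to Borwein and Lewis ([17], 1992) and Rüschendorf and Thomsen ([18], 1993). Closed range estimates for sums of ridge functions on regular domains are due to Petersen *et al.* ([19], 1979), and the Hermite expansion from which we start is classical in tomography; see Davison ([20], 1981). We never price a limiting portfolio. Instead we repair one term of the sequence with cheap digital options. Discarding small sets of strikes in this way is akin to the virtual continuity of Vershik *et al.* ([21], 2014).

Section 2 states the results for one maturity, and Section 3 proves rigidity. Section 4 establishes duality, identifies the reduced domain and gives three counterexamples. Section 5 treats several maturities, and Section 6 concludes.

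## 2 Market Data, Free Sets and Impossible Prices

### 2.1 Notation and Definitions

All sets and functions are Borel. We write $|B|$ for Lebesgue measure, to which "null" and "a.e." refer unless another measure is named.

Fix a price domain $D\subseteq\mathbb R^d$ with $|D|>0$. The **baskets** are nonzero, pairwise non-proportional linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^d$. The **market data** are probability measures $\mu_1,\dots,\mu_m$ on $\mathbb R$. Interest rates are zero.

A probability measure on $\mathbb R^d$ is a **calibrated law** if each $\ell_i$ has law $\mu_i$ under it. Let $\mathcal P(D)$ be the set of densities of calibrated laws that vanish off $D$. These are the **consistent densities**, and the data are **consistent** if $\mathcal P(D)\ne\emptyset$.

Following [4], a set $B\subseteq D$ is **impossible** if $\int_Bp=0$ for all $p\in\mathcal P(D)$. The set $\mathcal P(D)$ is closed under countable convex combinations. If it is nonempty, it therefore contains a density whose positivity set $S$ is largest up to null sets. We call $S$ the **reduced domain**.

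A **portfolio** is a tuple $f=(f_1,\dots,f_m)$ of bounded functions on $\mathbb R$, called its **legs**. Its payoff and price are
$$\mathbb Af:=\sum_i f_i\circ\ell_i,\qquad \pi(f):=\sum_i\int f_i\,d\mu_i .$$
The super-replication price of a bounded claim $c$ is
$$\rho_D(c):=\inf\{\pi(f):\ \mathbb Af\ge c\text{ a.e. on }D\}.$$
A set $B\subseteq D$ is **free in $D$** if $\rho_D(\mathbf 1_B)\le0$. To say that every free set is null is to say that there is no free lunch with vanishing risk.

Clearly $\int cp\le\rho_D(c)$ for $p\in\mathcal P(D)$, so free sets are impossible. We say that **strong duality** holds on $D$ if
$$\rho_D(c)=\sup_{p\in\mathcal P(D)}\int cp\qquad\text{for every bounded }c. \tag{1}$$

**Example 2.1** Take $D=\,]0,2[^2$, the baskets $x$, $y$, $x+y$, and the data of the uniform density on $]0,1[^2\,\cup\,]1,2[^2$. The three laws have a.e. positive densities on their ranges, so all three call price curves are strictly convex there. Nevertheless
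$$(x-1)^++(y-1)^+-(x+y-2)^+$$
is nonnegative, costs nothing, and is positive on the other two quarters of $D$. Half of the domain is impossible.

### 2.2 Statement of the Results

**Theorem 2.1 (Fundamental theorem)** *For any finite family of baskets, any data and any domain $D$, the following are equivalent.*

(i) *Every set that is free in $D$ is null.*

(ii) *Some consistent density is positive a.e. on $D$.*

*When they hold, so does strong duality* (1).

Let $D'$ be $D$ with the essential union of its free subsets deleted. Put $D_0=D$ and $D_{\alpha+1}=(D_\alpha)'$, and take intersections at countable limit ordinals. Under a finite measure equivalent to Lebesgue measure, only countably many steps can remove positive mass. The sequence therefore stabilizes, up to null sets, at a set $D_\infty$.

Given for each $i$ a family $\mathcal A_i$ of disjoint subsets of $\mathbb R$, a **cell** is a set $\bigcap_i\ell_i^{-1}(A_i)$ with $A_i\in\mathcal A_i$.

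**Theorem 2.2 (The impossible prices)** *The following hold up to null sets.*

(a) *The data are consistent if and only if $|D_\infty|>0$, and then $S=D_\infty$.*

(b) *For consistent data there are countable families $\mathcal A_i$ such that $S$ is the intersection of $D$ with a union of cells.*

(c) *Suppose that some consistent density is positive exactly on an open set $O$ with finitely many components. Then the $\mathcal A_i$ can be taken to be finite families of open intervals. If $O$ is connected, $S=D\cap\bigcap_i\ell_i^{-1}(\ell_iO)$.*

**Theorem 2.3 (One deletion suffices)** *Let $D=\,]0,\infty[^d$, let the $d$ coordinates be among the baskets, and let the data be consistent. Assume one of the following.*

(a) *The quadratic forms $\ell_1^2,\dots,\ell_m^2$ are linearly independent.*

(b) *Some consistent density is positive exactly on a bounded open set with finitely many components.*

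*Then a subset of $D$ is impossible if and only if it is free in $D$, and* (1) *holds. Moreover, every calibrated law is a weak limit of laws with consistent densities.*

**Remark 2.1** Condition (a) holds for $d$ stocks and one index. In that market, as soon as one consistent density exists, the model-free price bounds for bounded continuous claims are unchanged by restricting attention to densities.

**Remark 2.2** The first deletion corresponds to the removal of the supports of zero-price butterflies in [4]. Condition (C) there says that no butterfly of positive price has then lost its support. If one had, selling it would make the whole remaining domain free. Theorem 2.2 provides a feasible point that is positive on the reduced domain, which is the constraint qualification sought in [3, 4]. We make no assertion that its entropy is finite.

The proofs are deferred to Section 4.

## 3 Rigidity of Option Portfolios

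**Standing assumptions for this section.** Legs may have linear growth, as will be needed in Section 5. After rescaling strikes, each $\ell_i$ is a unit vector. Put $r_{ij}=\langle\ell_i,\ell_j\rangle$ and $r=\max_{i\neq j}|r_{ij}|<1$, with $r=0$ if $m=1$.

The matrix $\Gamma_k=(r_{ij}^k)$ is the Gram matrix of the tensors $\ell_i^{\otimes k}$, and tends to the identity as $k\to\infty$. Let $\kappa$ be the largest $k\geq 0$ for which it is singular, or $0$ if there is none.

If the $\ell_i^2$ are linearly independent, then $\kappa\le1$. Indeed, a relation $\sum a_i\ell_i^k=0$ with $k\ge2$ gives a relation among the squares on differentiating $k-2$ times in a direction on which no $\ell_i$ vanishes.

Let $\mathcal V$ be the finite-dimensional space of functions $\sum_iP_i\circ\ell_i$, where the $P_i$ are polynomials of degree at most $\kappa$. We shall often use the fact that polynomials of bounded degree which converge in measure on a non-null set converge coefficientwise.

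### 3.1 A Gaussian Estimate on Domains with Holes

Let $\gamma$ and $\gamma_1$ be the standard Gaussian measures on $\mathbb R^d$ and $\mathbb R$. Regard $\mathbb A$ as a map $L^2(\gamma_1)^m\to L^2(\gamma)$. The orthonormal Hermite polynomials satisfy
$$E_\gamma[h_k(\ell_j)\mid\ell_i]=r_{ij}^k\,h_k(\ell_i). \tag{2}$$
Hence $\|\mathbb Ag\|^2=\sum_k\hat g_k^{\,T}\Gamma_k\hat g_k$, where $\hat g_k\in\mathbb R^m$ lists the $k$th Hermite coefficients of the legs. So $\mathcal N:=\operatorname{Ker}\mathbb A$ consists of tuples of polynomials of degree at most $\kappa$. The nonzero eigenvalues of the $\Gamma_k$ are bounded away from zero, so for some $C_0$,
$$\|g\|\le C_0\|\mathbb Ag\|\qquad\text{for all }g\perp\mathcal N. \tag{3}$$

Fix $\delta=1/(8mC_0^2)$. A set $Z\subseteq\mathbb R^d$, together with sets $Z_1,\dots,Z_m\subseteq\mathbb R$, is **$\theta$-thin** if for every $i$,
$$\ell_i^{-1}(Z_i)\subseteq Z\qquad\text{and}\qquad\gamma(Z\mid\ell_i=t)\le\theta\quad\text{for }t\notin Z_i .$$
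The union of two $\delta$-thin systems is $2\delta$-thin.

**Lemma 3.1** *For each $a>0$ there is $\eta(a)>0$ such that every set $N$ with $\gamma(N)\le\eta(a)$ lies in a $\delta$-thin set $Z$ with $\gamma_1(Z_i)\le a$ for all $i$.*

*Proof* Put
$$\omega(a)=\sum_{k\ge0}r^{2k}\sup_{\gamma_1(B)\le a}\int_Bh_k^2\,d\gamma_1 .$$
By dominated convergence, $\omega(a)\to0$ as $a\to0$. By (2) and the Cauchy–Schwarz inequality, if $j\ne i$ and $\gamma_1(B)\le a$ then
$$\|\gamma(\ell_j\in B\mid\ell_i)\|_2^2\le a\,\omega(a).$$
We may decrease $a$ so that $\omega(a)\le\delta^2/m^2$. Set $\eta=a\delta^2/m^2$.

Starting from $Z_i^0=\emptyset$, define
$$Z_i^{k+1}=\Big\{t:\ \gamma\Big(N\cup\bigcup_{j\ne i}\ell_j^{-1}(Z_j^k)\ \Big|\ \ell_i=t\Big)>\delta\Big\}.$$
These sets increase with $k$. Suppose $\gamma_1(Z_j^k)\le a$ for all $j$. Then the conditional probability displayed has $L^2$ norm at most $\sqrt\eta+(m-1)\sqrt{a\omega(a)}\le\delta\sqrt a$. Chebyshev's inequality gives $\gamma_1(Z_i^{k+1})\le a$.

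Now take $Z_i=\bigcup_kZ_i^k$ and $Z=N\cup\bigcup_i\ell_i^{-1}(Z_i)$. Thinness follows by monotone convergence. □

**Lemma 3.2** *If $Z$ is $2\delta$-thin, there is a linear map $f\mapsto P\in\mathcal N$ such that*
$$\sum_i\int_{Z_i^c}|f_i-P_i|^2\,d\gamma_1\le4C_0^2\int_{Z^c}|\mathbb Af|^2\,d\gamma .$$

*Proof* Let $\chi$ multiply the $i$th leg by $\mathbf 1_{Z_i^c}$. Choose $P\in\mathcal N$, linearly in $f$, so that $\chi P$ is the orthogonal projection of $\chi f$ onto $\chi\mathcal N$. Then $g=\chi(f-P)$ is orthogonal to $\mathcal N$, and $\mathbb Ag=\mathbb Af$ off $Z$. By thinness,
$$\|\mathbf 1_Z\mathbb Ag\|^2\le m\sum_i\int_Zg_i(\ell_i)^2\,d\gamma\le2m\delta\|g\|^2=\frac{\|g\|^2}{4C_0^2}.$$
Now (3) gives $\|g\|\le C_0\|\mathbf 1_{Z^c}\mathbb Af\|+\frac12\|g\|$. □

### 3.2 Rigid Sets of Strikes

Fix a non-null set $E\subseteq\mathbb R^d$ and an index $i$. Call $A\subseteq\mathbb R$ **rigid** (for $E$ and $\ell_i$) if it has the following property. Whenever $\mathbb Af^n$ converges a.e. on $E$ to a finite limit, there are polynomials $P_n$ of degree at most $\kappa$ such that $f_i^n-P_n$ converges in $\gamma_1$-measure on $A$. Subsets of rigid sets are rigid.

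**Proposition 3.1**

(a) *There are countably many disjoint rigid sets whose union contains $\ell_ix$ for a.e. $x\in E$.*

(b) *If $O$ is open and connected and $|O\setminus E|=0$, then $\ell_iO$ is rigid.*

(c) *If $A$ is rigid and $\mathbb Af^n\to0$ a.e. on $E$, the $P_n$ can be chosen so that $f_i^n-P_n\to0$ in measure on $A$.*

*Proof* We begin with a gluing observation. Suppose that, for a given sequence $f^n$, polynomials $P_n$ work on $A$ and polynomials $P_n'$ work on $A'$, where $|A\cap A'|>0$. Then $P_n-P_n'$ converges, so $P_n$ works on $A\cup A'$.

Suppose first that $\gamma(E^c)\le\eta(1/8)$. Enclose $E^c$ in a thin set $Z$ by Lemma 3.1. We claim that $A=Z_i^c$, which has measure at least $7/8$, is rigid.

Let $\mathbb Af^n$ converge a.e. on $E$, and let $a\le1/8$. By Egorov's theorem and Lemma 3.1, convergence is uniform on $E\setminus Z'$ for some $\delta$-thin $Z'$ with $\gamma_1(Z_i')\le a$. Apply Lemma 3.2 to $Z\cup Z'$ and to the differences $f^n-f^{n'}$. This gives polynomials that work on $A\setminus Z_i'$. As $a$ runs through $1/8,1/9,\dots$, these sets overlap pairwise and exhaust $A$ up to a null set. Gluing proves the claim.

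The substitution $x\mapsto z+\sigma x$ preserves portfolios and polynomials. Writing $\gamma^{z,\sigma}$ for the image of $\gamma$ under it, we obtain:

$(*)$ If $\gamma^{z,\sigma}(E^c)\le\eta(1/8)$, some rigid set $A(z,\sigma)$ has mass at least $7/8$ under the normal law $N(\ell_iz,\sigma^2)$.

(a) Take a maximal disjoint family of non-null rigid sets. It is countable, and its union $U$ contains every rigid set up to a null set. If $E\setminus\ell_i^{-1}(U)$ were not null, there would be a density point $z$ of $E$ with $\ell_iz$ a density point of $U^c$. This contradicts $(*)$ for small $\sigma$.

(b) For a small constant $\theta>0$, statement $(*)$ applies on the connected parameter set
$$\{(z,\sigma):\ z\in O,\ 0<\sigma<\theta\min(1,\operatorname{dist}(z,O^c))\}.$$
Nearby parameters give normal laws that are close in total variation, and hence sets $A(z,\sigma)$ with non-null overlap. By gluing along finite chains, one sequence of polynomials works on every $A(z,\sigma)$. It therefore works on their essential union $U$. No point of $\ell_iO$ is a density point of $U^c$, so $\ell_iO\subseteq U$ up to a null set.

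(c) Apply the definition to the sequence $f^1,0,f^2,0,\dots$ and subtract consecutive polynomials. □

**Proposition 3.2** *Suppose that for every $i$,*
$$\mu_i(N)=0\quad\text{whenever}\quad|E\cap\ell_i^{-1}(N)|=0. \tag{4}$$
*Let $F_n=\mathbb Af^n$ converge a.e. on $E$ to a finite limit. Then there is a subsequence with the following property. For every $\varepsilon>0$ there are finite families $\mathcal K_i$ of disjoint compact sets, with $\mu_i(\bigcup\mathcal K_i)\ge1-\varepsilon$, such that on each of their cells $C$,*
$$F_n=G_n+\Phi_n,\qquad\Phi_n\in\mathcal V,$$
*where the $G_n$ are bounded and converge uniformly. If $|C\cap E|>0$, then $F_n$ converges uniformly on $C$. The compact sets can be taken inside any prescribed sets of full $\mu_i$-measure.*

*Proof* By (4), $\mu_i$ is absolutely continuous and is carried by the rigid sets of Proposition 3.1(a). Along a diagonal subsequence, the corrected legs converge a.e. on each of these sets. Egorov's theorem and inner regularity give the families $\mathcal K_i$ and the decomposition.

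If $|C\cap E|>0$, then $\Phi_n$ converges a.e. on a non-null set, and so converges in $\mathcal V$. Every member of $\mathcal V$ is bounded on $C$, so this convergence is uniform on $C$. □

## 4 Duality and the Reduced Domain

### 4.1 Duality on an Arbitrary Domain

We use two standard results.

**(K)** [12, Lemma A1.1] Given nonnegative measurable functions $F_n$, there are finite convex combinations of $F_n,F_{n+1},\dots$ that converge a.e. to a $[0,\infty]$-valued limit.

**(R)** [22, Section 4.3] Let $\rho:L^\infty(D)\to\mathbb R$ be sublinear and increasing, with $\rho(c+a)=\rho(c)+a$ for constants $a$. Suppose that $\rho(c_n)\to\rho(c)$ whenever $c_n\uparrow c$. Then $\rho(c)$ is the supremum of $\int cp$ over the probability densities $p$ on $D$ that satisfy $\int c'p\le\rho(c')$ for all $c'$.

By homogeneity, $\rho_D(0)$ is $0$ or $-\infty$, and in the second case $D$ itself is free. Suppose that $\rho_D(0)=0$. Then $\rho_D$ meets every hypothesis of (R) except possibly continuity. Testing with $c'=\pm f_i\circ\ell_i$ shows that the densities in (R) are exactly the consistent ones. So (1) will follow once we show that
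$$0\le c_n\uparrow c\le1\quad\Longrightarrow\quad\rho_D(c)\le s:=\lim_n\rho_D(c_n). \tag{5}$$

**Lemma 4.1** *Let $\rho_D(0)=0$, and let $c_n,c,s$ be as in* (5). *There are portfolios $f^n$ with $\pi(f^n)\le s+1/n$ whose payoffs satisfy $F_n\ge c_n$ and $F_n\to F_\infty\in[c,\infty]$ a.e. on $D$. Moreover:*

(a) *Every non-null subset of $\{F_\infty=\infty\}$ contains a non-null free set.*

(b) *If $F_n\ge c-\varepsilon$ a.e. on $D\cap\bigcap_i\ell_i^{-1}(A_i)$ for infinitely many $n$, then*
$$\rho_D(c)\le s+\varepsilon+\sum_i\mu_i(A_i^c).$$

*Proof* Choose nearly optimal portfolios for the $c_n$ and apply (K). The convex combinations retain both inequalities, because $c_n$ increases.

For (a), Egorov's theorem gives a non-null subset $B$ on which $F_n\to\infty$ uniformly. For every $M$ and all large $n$, the payoff $F_n/M$ dominates $\mathbf 1_B$ and costs at most $(s+1)/M$.

For (b), the payoff $F_n+\varepsilon+\sum_i\mathbf 1_{A_i^c}\circ\ell_i$ dominates $c$ a.e. on $D$, since $F_n\ge0$ and $c\le1$. □

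*Proof of Theorem 2.1* Free sets are impossible, so (ii) implies (i).

Assume (i). Then $\rho_D(0)=0$, and the portfolio with single leg $-\mathbf 1_N$ shows that (4) holds with $E=D$. Take the sequence of Lemma 4.1. By part (a), its limit is finite a.e.

Apply Proposition 3.2 and put $A_i=\bigcup\mathcal K_i$. Along a subsequence, $F_n$ converges uniformly on each of the finitely many cells that meet $D$ in a non-null set. Its limit is at least $c$ a.e. on $D$. Lemma 4.1(b) gives $\rho_D(c)\le s+(m+1)\varepsilon$. This proves (5), and hence (1).

In particular the data are consistent, and $\rho_D(\mathbf 1_{D\setminus S})=0$ by (1). By (i), $D\setminus S$ is null. □

The next lemma allows comparison with singular laws.

**Lemma 4.2** *Let the $\mu_i$ be absolutely continuous, let $Q$ be a calibrated law, and let $c$ be continuous. If $\mathbb Af\ge c$ a.e. on a set $E$, then $\mathbb Af\ge c$ at $Q$-almost every point at which $E$ has positive upper density.*

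*Proof* For $Q$-almost every $z$, each $f_i$ is approximately continuous at $\ell_iz$. Then $\mathbb Af-c$ is approximately continuous at $z$. □

**Corollary 4.1** *Let $Q$ be a probability measure on an open set $D$ under which each $\ell_i$ has a density. If the absolutely continuous part of $Q$ has a.e. positive density on $D$, then some a.e. positive probability density on $D$ gives every $\ell_i$ the same law as $Q$ does.*

*Proof* Take the data of $Q$. If $\mathbb Af\ge\mathbf 1_B$ a.e. on $D$, then $\mathbb Af\ge0$ holds $Q$-a.e. by Lemma 4.2. Hence $\pi(f)\ge Q_{\rm ac}(B)$, and Theorem 2.1 applies. □

### 4.2 Identification of the Reduced Domain

*Proof of Theorem 2.2* (a) Consistent densities vanish on free sets, so $\mathcal P(D_\alpha)=\mathcal P(D)$ for all countable $\alpha$ by induction. If $D_\infty$ is null, there is no consistent density. Otherwise every set that is free in $D_\infty$ is null, and Theorem 2.1 provides a consistent density that is positive a.e. on $D_\infty$.

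(b) Let $p$ be consistent and positive on $S$. Let $\mathcal A_i$ be any countable disjoint family of rigid sets for $S$ that carries $\mu_i$. Proposition 3.1(a) supplies one. Let $\tilde S$ be the union of the sets $D\cap C$ over the cells with $|C\cap S|>0$. Then $S\subseteq\tilde S$ up to a null set.

Suppose that $B$ is free in $\tilde S$. There are payoffs $F_n\ge\mathbf 1_B$ on $\tilde S$ with $\int F_np\to0$. Along a subsequence, $F_n\to0$ a.e. on $S$. By Proposition 3.1(c), along a further subsequence we have $F_n-\Phi_n\to0$ a.e. on each cell $C$, for some $\Phi_n\in\mathcal V$ depending on $C$. If $|C\cap S|>0$, this forces $\Phi_n\to0$.

Thus $F_n\to0$ a.e. on $\tilde S$, and $B$ is null. By Theorem 2.1, some consistent density is positive on $\tilde S$, so $\tilde S=S$.

(c) The image under $\ell_i$ of each component of $O$ is an open interval. By Proposition 3.1(b) it is rigid for $O$, and hence for $S$. Cut these intervals at all their endpoints to obtain a finite disjoint family $\mathcal A_i$. It carries $\mu_i$, so the proof of (b) applies. If $O$ is connected there is just one cell. □

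### 4.3 Duality on the Orthant in the Presence of Impossible Prices

*Proof of Theorem 2.3 under* (a). We verify (5). Consistency gives $\rho_D(0)=0$, and also (4) with $E=S$. Take the sequence of Lemma 4.1. Its limit is finite a.e. on $S$, because free sets are impossible.

Apply Proposition 3.2 with $E=S$, choosing the compact sets for the coordinates inside $]0,\infty[$. The cells are then compact subsets of $D$. Since $\kappa\le1$, every $\Phi_n$ is affine.

Inside each $K\in\mathcal K_i$ choose a compact set $K'$ of density points of $K$, so that the union $A_i$ of the $K'$ has $\mu_i(A_i)\ge1-2\varepsilon$. Each cell $C$ has a corresponding smaller compact cell $C'$, all of whose points are density points of $C$. Pass to a subsequence along which one of the following holds on each cell.

* $\Phi_n$ converges. Then $F_n$ converges uniformly on $C$, to a limit that is at least $c$ a.e.
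* $\|\Phi_n\|\to\infty$ and $\Phi_n/\|\Phi_n\|\to L\ne0$. Since $F_n\ge0$, we have $L\ge0$ a.e. on $C$. A nonzero affine function with this property is strictly positive at every density point of $C$. So $L$ has a positive lower bound on $C'$, and $F_n\to\infty$ uniformly there.

In both cases $F_n\ge c-\varepsilon$ a.e. on $C'$ for large $n$. Lemma 4.1(b) gives $\rho_D(c)\le s+(2m+1)\varepsilon$, which proves (1).

*Proof under* (b). Let $p$ be consistent and positive exactly on the bounded open set $O$. Use the finitely many open cells from the proof of Theorem 2.2(c). They are bounded subsets of $D$, and we may take $S$ to be a union of them.

**Claim.** Every calibrated law $Q$ has $Q(S)=1$.

The cells carry $Q$. Let $E$ be the union of the cells charged by $Q$ or by $p$. By Theorem 2.1, it suffices to show that every set that is free in $E$ is null, for then $E\subseteq S$.

Suppose that a non-null set $B$ is free in $E$. As in Section 4.2, we find payoffs $F_n\ge\mathbf 1_B$ on $E$ that tend to zero a.e. on $O$. We also find payoffs $\Psi_n$ with $F_n-\Psi_n\to0$ a.e. on $E$, whose legs are polynomials of degree at most $\kappa$ on each interval of $\mathcal A_i$ and vanish elsewhere.

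The $\Psi_n$ lie in a finite-dimensional space, and $\liminf_n\sup_E|\Psi_n|\ge1$. Normalize them and pass to a limit. We obtain a payoff $\Psi=\sum_iP_i\circ\ell_i$ of the same kind which is nonnegative on $E$, is not identically zero there, and vanishes on every cell charged by $p$.

For $v\in\mathbb R^d$ and $k\ge0$, the derivative on the cells,
$$\partial_v^k\Psi=\sum_i\ell_i(v)^k\,P_i^{(k)}\circ\ell_i,$$
is again a payoff. Therefore
$$\int\partial_v^k\Psi\,dQ=\int(\partial_v^k\Psi)\,p=0. \tag{6}$$
Suppose that $\partial_v^j\Psi=0$ holds $Q$-a.e. for all $j<k$. As $\Psi\ge0$ on the open set $E$, Taylor's formula gives $\partial_v^k\Psi\ge0$ $Q$-a.e. By (6), this derivative too vanishes $Q$-a.e.

Induct on $k$, and let $v$ range over a countable dense set. It follows that the polynomial representing $\Psi$ on any cell charged by $Q$ is zero. Thus $\Psi=0$ on $E$, and this contradiction proves the claim.

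By the Hahn–Banach theorem there is a linear functional $\Lambda\le\rho_D$ on $L^\infty(D)$ with $\Lambda(\mathbf 1_{D\setminus S})=\rho_D(\mathbf 1_{D\setminus S})$. It is positive and satisfies $\Lambda(\mathbb Af)=\pi(f)$. In particular it gives mass one to a bounded box, so on bounded continuous functions it is represented by a calibrated law $Q$. Since $S$ is open, $\Lambda(\mathbf 1_S)\ge Q(S)=1$. Hence $D\setminus S$ is free.

If $\mathbb Af\ge c$ on $S$, then $\mathbb Af+M\mathbf 1_{D\setminus S}\ge c$ on $D$ for large $M$. Therefore $\rho_D=\rho_S$, and (1) follows from Theorem 2.1 applied to $S$.

*Conclusion in both cases.* Taking $c=\mathbf 1_B$ in (1) shows that impossible sets are free. Any calibrated law $Q$ is carried by the open set $D$. So for bounded continuous $c$, Lemma 4.2 gives
$$\int c\,dQ\le\rho_D(c)=\sup_{p\in\mathcal P(D)}\int cp .$$
Thus $Q$ cannot be separated from the convex set $\mathcal P(D)$, and lies in its weak closure. □

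### 4.4 Three Counterexamples

**Example 4.1 (Infinitely many baskets)** On $D=\,]0,\infty[^2$, let $Q$ be the average of a law with positive density and the uniform law on a circle in $D$. Quote a basket in every rational direction, and allow any portfolio with finitely many legs. The proof of Corollary 4.1 shows that every free set is null. But the data determine the characteristic function of $Q$, so no consistent density exists.

**Example 4.2 (Excluding exact arbitrage is not enough)** Let $d=3$, with the coordinates as baskets. Put $J_i=\,]2^{-i-1},2^{-i}[$, and let $n(t)=i$ on $J_i$. Set
$$S=\bigcup_{i\ge0,\ j\in\{0,1\}}J_i\times J_j\times J_{i+j},\qquad B=J_0\times J_1\times J_0,\qquad D=S\cup B .$$
Take the data of a density that is positive exactly on $S$ and has $\int n\,d\mu_1=\infty$. The payoff
$$\min(n(x_2),1)+\min(n(x_1),N)-\min(n(x_3),N)$$
dominates $\mathbf 1_B$ on $D$ and costs at most $\mu_1(n\ge N)$. So $B$ is free.

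Now allow any integrable legs, and suppose that a payoff is nonnegative on $D$ and has price at most zero. It vanishes a.e. on $S$. Its legs are therefore a.e. equal to constants $a_i,b_j,e_k$ on the intervals, with $a_i+b_j+e_{i+j}=0$. Hence $a_i=a_0+i(b_1-b_0)$, and integrability forces $b_1=b_0$. The payoff on $B$ equals $b_1-b_0=0$. There are impossible prices, but there is no exact arbitrage.

**Example 4.3 (On a general domain one deletion need not suffice)** On $\mathbb R^3$ take the baskets $x_1,x_2,x_3$ and $x_4:=-(x_1+x_2+x_3)$. Let $I_1=\{|t|<1\}$ and $I_2=\{1<|t|<2\}$, and let $U_k$ be the set where all four baskets lie in $I_k$. Under the uniform law on $U_k$ they have a common symmetric law $\alpha_k$. Let $p_0$ be the average of the two uniform laws, and put $U=U_1\cup U_2$.

Let $Q_0$ be the law of $(a,-a,b)$, where $(a,b)$ has law $\frac12(\alpha_1\otimes\alpha_2+\alpha_2\otimes\alpha_1)$. It has the same four basket laws as $p_0$. The payoff $\Psi=\sum_{i=1}^4x_i\mathbf 1_{I_2}(x_i)$ vanishes on $U$. Near $Q_0$-almost every point it equals $\pm(x_1+x_2)$, so the set $Y=\{\Psi>0\}$ has density $1/2$ at such points.

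Add two quoted coordinates $y_1,y_2$. Write $R_{jk}=\,]j,j+1[\,\times\,]k,k+1[$, with uniform law $u_{jk}$. Take
$$D=\big(U\times(R_{00}\cup R_{11}\cup R_{10})\big)\cup(Y\times R_{01}),$$
with the consistent data of $p_0\otimes\frac12(u_{00}+u_{11})$.

The zero-price payoff $\Psi$ causes the first deletion to remove $Y\times R_{01}$. On what remains, the zero-price payoff $\mathbf 1_{y_1>1}-\mathbf 1_{y_2>1}$ is the indicator of $U\times R_{10}$. So that set is impossible.

However, $\frac12p_0\otimes u_{10}+\frac12Q_0\otimes u_{01}$ is a calibrated law. By Lemma 4.2, every $B\subseteq U\times R_{10}$ satisfies $\rho_D(\mathbf 1_B)\ge\frac12(p_0\otimes u_{10})(B)$. Thus $U\times R_{10}$ survives the first deletion.

## 5 Duality with Several Maturities

Let $O=\,]0,\infty[^d$, and consider paths $(x_1,\dots,x_T)\in O^T$. At each date $t$ a finite family of baskets $\ell_{t,i}$ is quoted. We assume that it includes the $d$ coordinates, and that the quoted laws $\mu_{t,i}$ have finite first moments.

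A **strategy** consists of legs $f_{t,i}$ of at most linear growth and bounded holdings $H_t:O^t\to\mathbb R^d$ for $t<T$. Put $u_t=\sum_if_{t,i}\circ\ell_{t,i}$ and
$$V_t=\sum_{k\le t}u_k(x_k)+\sum_{k<t}H_k\cdot(x_{k+1}-x_k).$$
The payoff is $V_T$ and the price is $\sum_{t,i}\int f_{t,i}\,d\mu_{t,i}$. Define $\rho$ and free subsets of $O^T$ as before. Let $\mathcal M$ be the set of densities on $O^T$ under which the path is a martingale with the quoted laws.

**Theorem 5.1** *Under these assumptions, $\mathcal M$ contains an a.e. positive density if and only if every free subset of $O^T$ is null. In that case $\rho(c)=\sup_{p\in\mathcal M}\int cp$ for every bounded $c$.*

*Proof* Under $p\in\mathcal M$, every payoff has expectation equal to its price. This proves necessity.

Conversely, suppose that free sets are null. Then $\rho(0)=0$, so strategies with zero payoff have zero price, and (4) holds at each date with $E=O$. We verify (5). The proof of Lemma 4.1 gives strategies of price at most $s+1/n$ whose payoffs $V_T^n\ge c_n$ converge a.e. to a finite limit $V_T^\infty\ge c$.

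*Step 1: the positions may be assumed to converge.* Suppose that
$$V_{t+1}^n=V_t^n+H_t^n\cdot(y-x_t)+u_{t+1}^n(y),\qquad y=x_{t+1}, \tag{7}$$
converges a.e. Fixing a suitable history by Fubini's theorem, we find affine functions $a_n+b_n\cdot y$ whose sum with $u_{t+1}^n$ converges a.e.

Add this affine function to $u_{t+1}^n$, subtract it from $u_t^n$, and subtract $b_n$ from $H_t^n$. This changes neither $V_{t+1}^n$ nor the price. By (7), both $V_t^n$ and $H_t^n$ now converge a.e.

Working backwards from $T$, we make all $u_t^n$ and $H_t^n$ converge a.e., to limits $u_t^\infty$ and $H_t^\infty$. Pass to a subsequence for which Proposition 3.2 applies at every date.

*Step 2: bounds on the holdings.* We claim that for $t<T$ and compact $K\subset O$ there is $M$ such that
$$|H_t^n|\le M(V_t^n+M)\quad\text{for all }n\text{ and a.e. history with }x_t\in K. \tag{8}$$
This implies $V_t^n\ge-\beta_t(x_t)$ for a finite function $\beta_t$ independent of $n$. Such a lower bound holds at $T$ with $\beta_T=0$, so we may argue backwards.

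The function $U=\beta_{t+1}+\sup_n|u_{t+1}^n|$ is finite a.e. By (7), for a.e. history,
$$V_t^n+H_t^n\cdot(y-x_t)\ge-U(y)\qquad\text{for a.e. }y .$$
Choose $\sigma>0$ so that the $\sigma$-neighbourhood of $K$ lies in $O$. Choose $M_0$ so that the part of that neighbourhood where $U>M_0$ has smaller volume than a cap $\{|w|<\sigma,\ w\cdot e\le-\sigma/2\}$ with $|e|=1$. Testing with a point $y$ of the cap about $x_t$ that lies opposite to $H_t^n$ gives $\sigma|H_t^n|/2\le V_t^n+M_0$. This proves (8).

*Step 3: choice of windows.* Fix $\varepsilon>0$. Using Proposition 3.2, we choose successively compact sets $W_t=\bigcap_i\ell_{t,i}^{-1}(A_{t,i})\subset O$ on which $u_t^n$ converges in $L^\infty$.

Suppose that $W_1,\dots,W_{t-1}$ have been chosen. By (7), (8) and forward induction, $V_k^n$ and $H_k^n$ are essentially bounded on $W_1\times\dots\times W_k$ for $k<t$, uniformly in $n$. So there is $C_t$ such that
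$$\Big|\sum_{k<t}(H_k^\infty-H_k^n)\cdot(x_{k+1}-x_k)\Big|\le C_t(1+|x_t|) \tag{9}$$
a.e. on $W_1\times\dots\times W_{t-1}\times O$, for all $n$.

Writing $x^j$ for the coordinates, consider the nonnegative static payoff
$$v_t(x)=(1+C_t)\Big[(1+dR)\sum_i\mathbf 1_{A_{t,i}^c}(\ell_{t,i}x)+\sum_j(x^j-R)^+\Big].$$
It dominates $(1+C_t)(1+|x|)$ on $O\setminus W_t$. Choose first $R$, and then the sets $A_{t,i}$, so that its price is at most $\varepsilon$.

*Step 4: repair of the $n$th strategy.* Keep its options, and add $v_1,\dots,v_T$ and cash $\varepsilon$. At date $t$, hold $H_t^\infty$ if the history lies in $W_1\times\dots\times W_t$, and hold $H_t^n$ otherwise. These holdings are bounded after a change on a null set.

On paths that stay in the windows, the payoff is at least
$$V_T^\infty+\sum_t(u_t^n-u_t^\infty)+\varepsilon,$$
which dominates $c$ a.e. when $n$ is large. On paths that first leave at date $t$, inequality (9) shows that the payoff is at least
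$$V_T^n-C_t(1+|x_t|)+v_t(x_t)\ge1\ge c .$$
Hence $\rho(c)\le s+(T+1)\varepsilon$, which proves (5).

*Step 5: the representing densities.* By (R), $\rho$ is represented by the densities $p$ satisfying $\int c'p\le\rho(c')$ for all bounded $c'$. Testing with bounded legs shows that these have the quoted laws.

Let $Y=H_t\cdot(x_{t+1}-x_t)$ with $|H_t|\le1$. Its truncation to $[-2dR,2dR]$ is at most
$$Y+\sum_j\big[(x_t^j-R)^++(x_{t+1}^j-R)^+\big].$$
The price of this payoff tends to zero as $R\to\infty$, so $\int Yp\le0$. Replacing $H_t$ by $-H_t$ shows that $p\in\mathcal M$. This proves the duality formula.

Finally, take $p\in\mathcal M$ with largest positivity set. The complement of that set is free by duality, and is therefore null. □

## 6 Conclusions

Bose and Murray ([4], 2014) explained the impossible prices of one asset by butterflies that cost nothing. For finitely many baskets quoted at all strikes, this explanation remains complete after two changes. Zero cost must be replaced by arbitrarily small cost, and the deletion must be repeated on the domain that remains. Examples 4.2 and 4.3 show that both changes are needed on general domains. The procedure decides whether a risk-neutral density exists and yields its largest possible support. For consistent data on stocks and an index on the orthant, a single deletion finds all the impossible prices.

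Two questions are left open. We do not know whether Theorem 2.3 remains true when both of its alternative hypotheses fail. Also, Theorem 5.1 decides when no price path is impossible, but does not identify the impossible paths when there are some. That would require a substitute for the bound (8) on restricted path domains.

## References

1. Breeden, D.T., Litzenberger, R.H.: Prices of state-contingent claims implicit in option prices. J. Business 51, 621–651 (1978)
2. Buchen, P.W., Kelly, M.: The maximum entropy distribution of an asset inferred from option prices. J. Financ. Quant. Anal. 31, 143–159 (1996)
3. Borwein, J., Choksi, R., Maréchal, P.: Probability distributions of assets inferred from option prices via the principle of maximum entropy. SIAM J. Optim. 14, 464–478 (2003)
4. Bose, C., Murray, R.: Maximum entropy estimates for risk-neutral probability measures with non-strictly-convex data. J. Optim. Theory Appl. 161, 285–307 (2014)
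5. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439 (1965)
6. Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W.: A model-free version of the fundamental theorem of asset pricing and the super-replication theorem. Math. Finance 26, 233–251 (2016)
7. Kellerer, H.G.: Maßtheoretische Marginalprobleme. Math. Ann. 153, 168–198 (1964)
8. Gutmann, S., Kemperman, J.H.B., Reeds, J.A., Shepp, L.A.: Existence of probability measures with given marginals. Ann. Probab. 19, 1781–1797 (1991)
9. Berti, P., Pratelli, L., Rigo, P., Spizzichino, F.: Equivalent or absolutely continuous probability measures with given marginals. Depend. Model. 3, 47–58 (2015)
10. Beiglböck, M., Nutz, M., Touzi, N.: Complete duality for martingale optimal transport on the line. Ann. Probab. 45, 3038–3074 (2017)
11. De March, H., Touzi, N.: Irreducible convex paving for decomposition of multidimensional martingale transport plans. Ann. Probab. 47, 1726–1774 (2019)
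12. Delbaen, F., Schachermayer, W.: A general version of the fundamental theorem of asset pricing. Math. Ann. 300, 463–520 (1994)
13. Kreps, D.M.: Arbitrage and equilibrium in economies with infinitely many commodities. J. Math. Econom. 8, 15–35 (1981)
14. Acciaio, B., Larsson, M., Schachermayer, W.: The space of outcomes of semi-static trading strategies need not be closed. Finance Stoch. 21, 741–751 (2017)
15. Nutz, M., Wiesel, J., Zhao, L.: Limits of semistatic trading strategies. Math. Finance 33, 185–205 (2023)
16. Rásonyi, M.: A note on markets with semi-static trading strategies. arXiv:2608.30558 (2026)
17. Borwein, J.M., Lewis, A.S.: Decomposition of multivariate functions. Canad. J. Math. 44, 463–482 (1992)
18. Rüschendorf, L., Thomsen, W.: Note on the Schrödinger equation and I-projections. Statist. Probab. Lett. 17, 369–375 (1993)
19. Petersen, B.E., Smith, K.T., Solmon, D.C.: Sums of plane waves, and the range of the Radon transform. Math. Ann. 243, 153–161 (1979)
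20. Davison, M.E.: A singular value decomposition for the Radon transform in n-dimensional Euclidean space. Numer. Funct. Anal. Optim. 3, 321–340 (1981)
21. Vershik, A.M., Zatitskiy, P.B., Petrov, F.V.: Virtual continuity of measurable functions and its applications. Russian Math. Surveys 69, 1031–1063 (2014)
22. Föllmer, H., Schied, A.: Stochastic Finance: An Introduction in Discrete Time, 3rd edn. De Gruyter, Berlin (2011)
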